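# The Price of Stability in Activation Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-preserving activation steering moves a hidden state to a prescribed alignment with a target direction. COAST (Nguyen et al., 2026) seeks the new state with the least "collateral damage", a quadratic cost set by the second moment of the activations. We ask how much damage must be added if nearby activations are to be steered to nearby states. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the cost orthogonal to the target, and let $\alpha$ be the alignment. We prove that for $q<n$, among rules that leave already aligned activations unchanged, the least worst-case excess damage compatible with a finite $q$-th moment of sensitivity is exactly
$$(1-\alpha^2)(\lambda_{\lfloor q\rfloor+1}-\lambda_1).$$
In particular, exact minimization has infinite mean sensitivity whenever $\lambda_1<\lambda_2$. The optimum is attained by clipping the bottom of the spectrum. Adding one fixed random perturbation gives a guarantee at every activation, with constants independent of the dimension and the condition number. We prove a nearly matching lower bound.

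## 1. Introduction

Activation steering changes the behavior of a language model by editing its hidden states at inference time (Turner et al., 2023). Norm-preserving methods change only the direction of a state. The simplest is Slerp (Shoemake, 1985), which follows a great circle toward the target.

Nguyen et al. (2026) observe that some directions are more costly to disturb than others. They measure this cost by a quadratic form, the *collateral damage*, and report that it correlates strongly with lost accuracy. Their method, COAST, reduces it by Riemannian gradient descent from the Slerp point.

That formulation treats one activation at a time. Once deployed, however, a steering rule is a layer of the network and acts on all activations. If it sends two almost identical states far apart, it creates differences between features that were absent before the edit. This happens for the exact minimizer, which places surplus norm along the cheapest direction and must choose a sign to do so. Slerp is unstable only near two poles, but it ignores the cost.

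This raises the question: *how stable can a steering rule be if it stays close to the least collateral damage?*

We show that the answer is an eigenvalue count. Allow an excess damage of $\varepsilon(1-\alpha^2)\lambda_1$, and let $N(\varepsilon)$ be the number of eigenvalues that are at most $(1+\varepsilon)\lambda_1$. For the best rule, the fraction of activations at which some perturbation is amplified by more than $L$ has order $L^{-N(\varepsilon)}$ (Theorem 1). Each additional affordable direction gains exactly one power of $L$. The lower bound is topological, so it holds regardless of computational cost.

We attain this rate with *CLipped And Dithered steering* (CLAD). With dithering, CLAD stays within a factor $1+\varepsilon$ of the least damage, for any $\varepsilon\le1$. Its sensitivity at any given activation is $O(1/\varepsilon)$, except with probability exponentially small in $N(\varepsilon/2)$. Theorem 2 shows that this is nearly optimal.

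The lower bound also applies in reverse. COAST with any fixed number of steps has the same tail exponent as Slerp, and must therefore pay the full spectral width in the worst case (Corollary 2).

## 2. Related Work

**Robustness of activation steering.** Azizi et al. (2026) study how model behavior responds to perturbations of the steering vector. Wang et al. (2026) bound the change in an additive steering direction when its metric is inexact. Aidakhmetov et al. (2026) poison the data from which the vector is built. These works perturb the ingredients of the intervention. We fix the ingredients and perturb the activation, where the difficulty comes from the norm constraint. We take the objective from Nguyen et al. (2026), but use none of their convergence results.

**Nearest-point problems.** The COAST objective reduces to an equality-constrained trust-region subproblem. Completing the norm along a bottom eigenvector is the classical treatment of its "hard case" (Moré and Sorensen, 1983), and Lemmas 3 and 4 adapt standard identities from that theory. Breiding and Vannieuwenhoven (2021) compute the condition number of exact projection onto a manifold. Mérigot (2010) bounds the size of the set where exact projection is unstable. Demmel (1988) relates tails of condition numbers to the codimension of the ill-posed inputs. These results concern the exact solution map, whereas we optimize over all approximate ones.

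**Topological obstructions to stability.** The existence of continuous near-best approximations is studied by Kainen et al. (2000) and surveyed by Alimov et al. (2023). Meulemans et al. (2018) trade solution quality against continuity in geometric algorithms. Closest to our lower bound is Ellis (2013), who bounds the dimension and measure of the singular set of a data map from its behavior on "perfect fits". Our isotropic case is the familiar obstruction to retracting a ball onto its boundary. What we add is the exact dependence of the obstruction on the allowed loss, with a rule that attains it. Our dithering borrows the averaging over centers of projection of Federer and Fleming (1960) and Hardt and Lin (1987).

## 3. Clipped and Dithered Steering (CLAD)

### 3.1 Steering with an excess-damage budget

Fix $p\ge3$, a unit target direction $d\in\mathbb R^p$, an alignment $|\alpha|<1$, and a positive definite weighting matrix $\Sigma$. Write $\|\cdot\|$ for the Euclidean norm, $\langle a,b\rangle_\Sigma=a^\top\Sigma b$, and $\|a\|_\Sigma^2=\langle a,a\rangle_\Sigma$. For an activation $h\in\mathbb S^{p-1}$, the feasible set and the collateral damage are
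$$\mathcal M=\{x:\|x\|=1,\ d^\top x=\alpha\},\qquad J_h(x)=\|x-h\|_\Sigma^2 .$$

Put $r=\sqrt{1-\alpha^2}$, $n=p-1$ and $\Pi=I-dd^\top$. Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Pi\Sigma\Pi$ on $d^\perp$, with orthonormal eigenvectors $v_1,\dots,v_n$. Define
$$N(\varepsilon)=\#\{i:\lambda_i\le(1+\varepsilon)\lambda_1\}.$$

**Definition 1 (Excess damage and sensitivity).** A *steering rule* is any map $\Phi:\mathbb S^{p-1}\to\mathcal M$. Its excess damage and its sensitivity at $h$ are
$$\operatorname{exc}_\Phi(h)=J_h(\Phi(h))-\min_{\mathcal M}J_h,\qquad \operatorname{sens}_\Phi(h)=\sup_{h'\ne h}\frac{\|\Phi(h')-\Phi(h)\|_\Sigma}{\|h'-h\|_\Sigma}.$$
The rule is *$\varepsilon$-optimal* if $\operatorname{exc}_\Phi\le\varepsilon r^2\lambda_1$ everywhere. It is *consistent* if $\Phi(h)=h$ for all $h\in\mathcal M$.

Sensitivity measures changes in features with the same weights as the damage does. The unit $r^2\lambda_1$ is the least cost of reaching $\mathcal M$ from its center. Slerp, COAST and exact minimization are all consistent. Throughout, Lipschitz constants refer to $\|\cdot\|_\Sigma$ unless another norm is named.

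### 3.2 Separating alignment from norm preservation

Set $s=1/(d^\top\Sigma^{-1}d)$ and $w=s\Sigma^{-1}d$, and define
$$\delta(h)=d^\top h-\alpha,\qquad y(h)=h-\alpha d-\delta(h)\,w .$$

**Lemma 1 (Splitting the damage).** *We have $y(h)\in d^\perp$. The points of $\mathcal M$ are $\alpha d+u$ with $u\in d^\perp$ and $\|u\|=r$, and*
$$J_h(\alpha d+u)=s\,\delta(h)^2+\|u-y(h)\|_\Sigma^2, \tag{1}$$
$$\|h'-h\|_\Sigma^2=s\,(\delta(h')-\delta(h))^2+\|y(h')-y(h)\|_\Sigma^2. \tag{2}$$

The proof is in Appendix A.1. The point $\alpha d+y(h)$ is the least damaging edit when the norm is free. The second term of (1) is the cost of restoring the norm.

If $\|y\|\ge r$, restoring the norm is a projection onto a convex ball, which is 1-Lipschitz. The difficulty is the case $\|y\|<r$, in which norm must be added.

### 3.3 The CLAD rule

**Clipping.** Choose $k\le n$. Let $V=\operatorname{span}(v_1,\dots,v_k)$ and $W=\operatorname{span}(v_{k+1},\dots,v_n)$, and write $a=a_V+a_W$ for $a\in d^\perp$. This splitting is orthogonal in both inner products. We charge all directions of $V$ equally by setting
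$$\|a\|_c^2=\sum_i\max(\lambda_i,\lambda_k)\,(v_i^\top a)^2,\qquad D(y)=\min_{u\in d^\perp,\ \|u\|=r}\|u-y\|_c .$$
Let $Q(y)$ be any minimizer in the definition of $D(y)$.

**Dithering.** Draw $\theta$ uniformly from the Euclidean unit ball of $V$. It is drawn once and reused for every activation.

> **Algorithm 1 (CLAD)**
>
> **Input:** activation $h$, clipping index $k$, dither strength $\gamma\in[0,\tfrac12]$, dither $\theta$.
>
> 1. Compute $y=y(h)$.
> 2. If $\|y\|\ge r$, let $u$ be the $\Sigma$-nearest point to $y$ in $\{u\in d^\perp:\|u\|\le r\}$.
> 3. Otherwise, set $z=y+\gamma D(y)\,\theta/\sqrt{\lambda_k}$ and $u=Q(z)$.
>
> **Output:** $\alpha d+u$.

After one eigendecomposition, each call needs two changes of basis and at most two diagonal trust-region solves.

**Remark 1 (Geometric interpretation).** With one cheapest direction, the surplus norm must switch from $+v_1$ to $-v_1$ across a wall. With $k$ equally priced directions it can rotate within $V$, and the wall shrinks to a set of codimension $k$. Dithering moves this set to a random position. Because the shift is proportional to $D(y)$, it costs only a fixed fraction of the damage.

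### 3.4 Relation to COAST and Slerp

Take $\gamma=0$. For $k=1$, CLAD is the exact minimizer of the COAST objective. For $k=n$, step 3 rescales $y$ to length $r$. If in addition $\alpha=0$ and $d$ is an eigenvector of $\Sigma$, this is Slerp. The clipping index interpolates between the two.

## 4. Theoretical analysis of CLAD

We first give an obstruction for arbitrary rules, and then show that CLAD meets it. Call a distribution $\mu$ on $\mathbb S^{p-1}$ *regular* if it has a density bounded above and below by positive constants.

**Lemma 2 (Unavoidable instability).** *Let $\mu$ be regular and $\varepsilon\ge0$. There is $c=c(\Sigma,d,\alpha,\varepsilon,\mu)>0$ with the following property. Let $\Phi$ be a steering rule and $L\ge1$. Let $G$ be a Borel set on which $\Phi$ is $L$-Lipschitz and $\operatorname{exc}_\Phi\le\varepsilon r^2\lambda_1$. Suppose that either (i) $\Phi$ is consistent and $\mathcal M\subset G$, or (ii) $\varepsilon<4$. Then*
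$$\mu(\mathbb S^{p-1}\setminus G)\ge c\,L^{-N(\varepsilon)}.$$

The proof is in Appendix A.2. In case (ii), the lemma also bounds from below how often any $L$-Lipschitz rule, such as a trained network, exceeds the damage budget.

**Proposition 1 (Guarantees for CLAD).** *Let $\Phi$ be Algorithm 1, and put $\kappa=\lambda_k/\lambda_1$ and $1+\varepsilon=(1+2\gamma)^2\kappa$.*

*(a) For every $\theta$, the rule $\Phi$ is consistent and $\varepsilon$-optimal, and $J_h(\Phi(h))\le(1+\varepsilon)\min_{\mathcal M}J_h$ for all $h$.*

*(b) If $\gamma=0$, then $\operatorname{sens}_\Phi(h)\le2\sqrt\kappa\,\bigl(1+r/\|y(h)_V\|\bigr)$.*

*(c) If $\gamma>0$, then for every $h$ and $L>0$ we have $\operatorname{sens}_\Phi(h)\le L$ outside a set of dithers of probability at most*
$$\left(\frac{2(1+\gamma)\sqrt{1+\varepsilon}}{\gamma L}\right)^{k}.$$

The proof is in Appendix A.3. The two bounds together give the main result.

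**Theorem 1 (Optimal tail exponent).** *Let $\mu$ be regular and $\varepsilon\ge0$. There are $c,C>0$, depending only on $(\Sigma,d,\alpha,\varepsilon,\mu)$, such that the following hold for all $L\ge1$.*

*(a) Every consistent $\varepsilon$-optimal rule satisfies $\mu(\operatorname{sens}_\Phi>L)\ge cL^{-N(\varepsilon)}$. If $\varepsilon<4$, consistency is not needed.*

*(b) CLAD with $k=N(\varepsilon)$ and $\gamma=0$ is consistent and $\varepsilon$-optimal, and satisfies $\mu(\operatorname{sens}_\Phi>L)\le CL^{-N(\varepsilon)}$.*

**Corollary 1 (The price of stability).** *Let $\mu$ be regular and $0<q<n$. Then*
$$\min\Bigl\{\sup_h\operatorname{exc}_\Phi(h):\ \Phi\text{ consistent},\ \mathbb E_\mu\bigl[\operatorname{sens}_\Phi^{\,q}\bigr]<\infty\Bigr\}=(1-\alpha^2)\,(\lambda_{\lfloor q\rfloor+1}-\lambda_1).$$
*For $q\ge n$, no consistent rule has a finite $q$-th moment of sensitivity.*

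Both are proved in Appendix A.4. A finite mean costs $r^2(\lambda_2-\lambda_1)$ and, for $n\ge3$, a finite variance costs $r^2(\lambda_3-\lambda_1)$. These prices do not depend on the activation distribution, or on how $\Sigma$ couples $d$ to the other directions.

**Dimension-free bounds.** The constants in Theorem 1 depend on the dimension, which is large in practice. To obtain explicit constants, consider the least failure probability that can be guaranteed for an arbitrary activation distribution:
$$P^*(\varepsilon,L)=\sup_\mu\ \inf_{\Phi\ \varepsilon\text{-optimal}}\ \mu(\operatorname{sens}_\Phi>L).$$
Here $\mu$ ranges over all Borel probability measures on the sphere. The rule may depend on $\mu$ and need not be consistent.

**Theorem 2 (Distribution-free stability).** *For $0<\varepsilon\le1$, $0<\eta\le\frac12$ and $L\ge1/\varepsilon$,*
$$\frac{1}{\sqrt{1+16s/\lambda_1}}\left(\frac{\sqrt\eta}{4\varepsilon L}\right)^{N(\varepsilon/(1-\eta))}\ \le\ P^*(\varepsilon,L)\ \le\ \left(\frac{27}{\eta\,\varepsilon L}\right)^{N((1-\eta)\varepsilon)}.$$
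*CLAD with $k=N((1-\eta)\varepsilon)$ and $\gamma=\eta\varepsilon/9$ achieves the upper bound at every $h$, in probability over the dither, without knowing $\mu$.*

The proof is in Appendix A.5. For fixed $\eta$, the two bases agree up to a constant factor. The two exponents agree unless some $\lambda_i/\lambda_1-1$ lies in $\bigl((1-\eta)\varepsilon,\ \varepsilon/(1-\eta)\bigr]$.

## 5. Consequences for existing methods

We now apply these results to particular rules. The proofs are in Appendix B.

**Comparison with Slerp and COAST.** COAST starts from $\alpha d+r\,\Pi h/\|\Pi h\|$, with an arbitrary start in $\mathcal M$ at $h=\pm d$. It then takes $T$ geodesic gradient steps on $\mathcal M$ with a fixed step size. Slerp is the case $T=0$.

**Corollary 2 (A fixed number of steps).** *For every $T$ and every step size, COAST satisfies $\sup_h\operatorname{exc}(h)\ge r^2(\lambda_n-\lambda_1)$. If $\alpha=0$ and $d$ is an eigenvector of $\Sigma$, Slerp attains equality.*

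In the latter setting, no fixed number of steps improves on the worst case of Slerp, although the steps can help on average. Table 1 summarizes the comparison.

| Rule | Worst-case excess damage | Order of $\mu(\operatorname{sens}>L)$ |
|---|---|---|
| Exact minimizer | $0$ | $L^{-1}$ |
| CLAD with index $k$ and $\gamma=0$ | $r^2(\lambda_k-\lambda_1)$ | $L^{-k}$ |
| Slerp, or COAST with $T$ steps | at least $r^2(\lambda_n-\lambda_1)$ | $L^{-n}$ |

*Table 1. Damage against stability, for distinct eigenvalues and regular $\mu$.*

**Typical activations.** When $\Sigma$ is the second moment of the activations, exact minimization can be unstable on most of them.

**Proposition 2 (Sensitivity of exact minimization).** *Let $h$ have a density on $\mathbb S^{p-1}$, let $\Sigma=\mathbb E[hh^\top]$, and suppose that $d$ is an eigenvector of $\Sigma$. Let $\Phi$ be $0$-optimal and $\tau\in(0,1)$. With probability at least $1-\tau$,*
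$$\operatorname{sens}_\Phi(h)^2\ \ge\ \tau\,\frac{(d^\top h)^2-\alpha^2}{n\lambda_1}.$$

Since $\operatorname{tr}\Sigma=1$, the denominator is essentially the ratio of $\lambda_1$ to the average eigenvalue. The bound is large when this ratio is small and steering substantially reduces the absolute alignment. The guarantee in Proposition 1(c) has no such dependence.

**The role of consistency.** The threshold 4 in Theorem 1(a) cannot be raised.

**Proposition 3 (Folding).** *If $\alpha=0$ and $d$ is an eigenvector of $\Sigma$, there is a $4$-optimal rule that is $12$-Lipschitz on the whole sphere.*

This rule necessarily changes some activations that already have the required alignment.

**A power-law spectrum.** Take $p=4096$ and $\lambda_i\propto1/(p-i)$. For consistent rules, a finite variance of sensitivity costs exactly $\varepsilon=2/4093$, whereas COAST with a fixed number of steps has $\varepsilon\ge4094$. CLAD with $k=373$ and $\gamma=0.022$ is within 20% of the least damage at every activation. At any given activation, its sensitivity exceeds 120 with probability below $10^{-26}$.

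## 6. Conclusions

The bottom of the spectrum of the weighting matrix determines how stable low-damage steering can be. The best tail exponent is the number of eigendirections that the damage budget can afford. Clipping attains this exponent, and dithering makes the guarantee independent of the activation distribution.

Our results concern a fixed alignment and a positive definite $\Sigma$. They do not cover the token-dependent alignment used in the experiments of Nguyen et al. (2026). We have run no experiments, and the effect of sensitivity on downstream accuracy remains to be measured.

## Impact Statement

This work is theoretical. Sensitivity bounds may make steering easier to audit. More dependable steering could also be used to remove a model's safeguards.

## A. Technical Proofs

Replacing $(d,\alpha)$ by $(-d,-\alpha)$ changes neither $\mathcal M$ nor $y(h)$, so we assume $\alpha\ge0$. We write $\Phi(h)=\alpha d+u$ and $y=y(h)$, and set
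$$E^*(y)=\min_{u\in d^\perp,\ \|u\|=r}\|u-y\|_\Sigma^2 .$$
By (1), $\operatorname{exc}_\Phi(h)=\|u-y\|_\Sigma^2-E^*(y)$. Hausdorff measures $\mathcal H^j$ are taken with respect to $\|\cdot\|_\Sigma$.

We use three classical results. For the first two, see Federer (1969).

- **Kirszbraun's theorem.** An $L$-Lipschitz map from a subset of one Euclidean space to another extends to an $L$-Lipschitz map on the whole space. If its values lie in a closed convex set, composing with the nearest-point projection keeps the extension in that set.
- **The area formula.** If $F$ is a Lipschitz map from a compact $j$-dimensional submanifold to a $j$-dimensional Euclidean space, then $\mathcal H^j(F(B))\le\int_B|\operatorname{Jac}F|\,d\mathcal H^j$ for Borel sets $B$.
- **Brouwer's theorem.** A continuous self-map of a closed ball has a fixed point. Equivalently, the ball does not retract onto its boundary. Equivalently, a continuous vector field on the ball that points outward on the boundary has a zero.

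### A.1 Proof of Lemma 1 (Splitting the damage)

We have $d^\top w=1$, so $d^\top y(h)=0$. Also $\|w\|_\Sigma^2=s$, and $\langle a,w\rangle_\Sigma=s\,a^\top d=0$ for $a\in d^\perp$. Apply Pythagoras' theorem to
$$\alpha d+u-h=(u-y)-\delta w\qquad\text{and}\qquad h'-h=(y'-y)+(\delta'-\delta)w.\qquad\square$$

**Lifting.** For $y\in d^\perp$ with $\|y\|<r$, the point $\alpha d+y$ is inside the unit ball. Hence there is a unique $\delta_+(y)>0$ such that
$$\hat h(y)=\alpha d+y+\delta_+(y)\,w\in\mathbb S^{p-1},$$
and $y(\hat h(y))=y$.

The function $\delta_+$ is smooth, being a simple root of a quadratic. It is concave because the unit ball is convex. Moreover $0<\delta_+\le1-\alpha\le r$. A concave function with values in $[0,r]$ on a ball of radius $r/4$ has gradient of norm at most 4 at the center. Therefore
$$\|\nabla\delta_+(y)\|\le4\qquad\text{for }\|y\|\le3r/4. \tag{3}$$

### A.2 Proof of Lemma 2 (Unavoidable instability)

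We first bound the cost of leaving $V$, and the cost of pointing against $y$ within $V$.

**Lemma 3 (Comparison points).** *For $y,a\in d^\perp$ with $\|a\|\le r$,*
$$E^*(y)\le\|a-y\|_\Sigma^2+\lambda_1(r^2-\|a\|^2). \tag{4}$$
*Consequently, for $u\in d^\perp$ with $\|u\|=r$,*
$$\|u-y\|_\Sigma^2-E^*(y)\ \ge\ (\lambda_{k+1}-\lambda_1)\|u_W\|^2+4\bigl(-\langle u_V,y_V\rangle_\Sigma\bigr)_+-2r\lambda_n\|y_W\|. \tag{5}$$

If $k=n$, then $W=\{0\}$, and (5) holds with any number in place of $\lambda_{n+1}$. We take that number as large as needed.

*Proof.* Inequality (4) is immediate if $\|a\|=r$. Otherwise the equation $\|a+tv_1\|=r$ has roots $t_-<0<t_+$ with $-t_-t_+=r^2-\|a\|^2$. Let $t$ be the random variable with values in $\{t_-,t_+\}$ and mean zero. Then $\mathbb Et^2=-t_-t_+$, and averaging $\|a+tv_1-y\|_\Sigma^2$ gives (4).

Taking $a=\pm u_V$ in (4) gives
$$E^*(y)\le\min_\pm\|\pm u_V-y_V\|_\Sigma^2+\|y_W\|_\Sigma^2+\lambda_1\|u_W\|^2 .$$
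On the other hand,
$$\|u-y\|_\Sigma^2\ge\|u_V-y_V\|_\Sigma^2+\|y_W\|_\Sigma^2+\lambda_{k+1}\|u_W\|^2-2r\lambda_n\|y_W\| .$$
Subtracting gives (5). $\square$

To prove Lemma 2, let $k=N(\varepsilon)$, so that $g:=\lambda_{k+1}-\lambda_1>\varepsilon\lambda_1$. We construct a map whose Jacobian is $O(L^k)$ and which covers a fixed ball using only points outside $G$.

**Step 1: The map.** By Kirszbraun's theorem, extend $h\mapsto u_V$ from $G$ to an $L$-Lipschitz map
$$f:\mathbb S^{p-1}\to\{a\in V:\|a\|\le r\}.$$
Fix $r_0>\varepsilon r/4$, and choose a function $m$ as follows.

- In case (i), let $m\equiv0$.
- In case (ii), we may take $r_0<r$. Fix $r_1\in(r_0,r)$ and a Lipschitz function $m\ge0$ that vanishes on $[0,r_0]$ and has $m(r_1)=3r/r_1$.

Define $F:\mathbb S^{p-1}\to d^\perp$ by
$$F(h)=f(h)+m(\|y_V\|)\,y_V+y_W .$$
By (2), its $W$-component is 1-Lipschitz. Its $V$-component is $(L+C_0)$-Lipschitz, where $C_0$ does not depend on $\Phi$, $G$ or $L$. Hadamard's inequality gives $|\operatorname{Jac}F|\le(L+C_0)^k$.

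**Step 2: $F$ covers a ball.** Let $B_\rho=\{a\in d^\perp:\|a\|\le\rho\}$, where $0<\rho<r$. In case (ii), require also that $\rho^2<r^2-r_1^2$. Fix $a\in B_\rho$.

In case (i), $F(\alpha d+u)=u$ on $\mathcal M$. Suppose $F$ omits $a$. Projecting radially from $a$ onto $\{\|u\|=r\}$ then yields a retraction of the cap $\{h:d^\top h\ge\alpha\}$ onto its boundary $\mathcal M$. This is impossible, since the cap is a topological ball.

In case (ii), consider the vector field $v\mapsto F(\hat h(v+a_W))-a$ on $\{v\in V:\|v\|\le r_1\}$. It takes values in $V$. On the boundary, its Euclidean inner product with $v$ is at least $r_1(3r-r-\rho)>0$. It therefore has a zero.

In both cases, $B_\rho\subset F(\mathbb S^{p-1})$.

**Step 3: $F(G)$ misses the ball.** Suppose $h\in G$ and $F(h)=a\in B_\rho$. Then $\|y_W\|\le\rho$ and $u_V=a_V-m\,y_V$, where $m=m(\|y_V\|)$. We claim that
$$\bigl(-\langle u_V,y_V\rangle_\Sigma\bigr)_+\ge r_0\bigl(\lambda_1\|u_V\|-2\lambda_n\rho\bigr).$$
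Assume the right side is positive, since otherwise the claim is trivial. Then $\|u_V\|>\rho$, so $m>0$ and $\|y_V\|>r_0$. Using $m\|y_V\|\ge\|u_V\|-\rho$, we get
$$-\langle u_V,y_V\rangle_\Sigma=m\|y_V\|_\Sigma^2-\langle a_V,y_V\rangle_\Sigma\ge\|y_V\|\bigl(\lambda_1(\|u_V\|-\rho)-\lambda_n\rho\bigr),$$
which proves the claim.

Now (5) yields
$$\operatorname{exc}_\Phi(h)\ge g\,(r^2-\|u_V\|^2)+4\lambda_1r_0\|u_V\|-(2r+8r_0)\lambda_n\rho .$$
The right side is concave in $\|u_V\|\in[0,r]$, so it is at least
$$\min\{gr^2,\ 4\lambda_1r_0r\}-(2r+8r_0)\lambda_n\rho .$$
Both entries of the minimum exceed $\varepsilon r^2\lambda_1$. For small enough $\rho$, chosen independently of $\Phi$, $G$ and $L$, this contradicts $h\in G$.

**Step 4: Volume.** By Steps 2 and 3, $B_\rho\subset F(\mathbb S^{p-1}\setminus G)$. The area formula gives
$$\mathcal H^n(\mathbb S^{p-1}\setminus G)\ge(L+C_0)^{-k}\,\mathcal H^n(B_\rho).$$
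Finally, $L+C_0\le(1+C_0)L$, and a regular $\mu$ dominates a positive multiple of $\mathcal H^n$ on the sphere. $\square$

### A.3 Proof of Proposition 1 (Guarantees for CLAD)

Let $A_c$ be the matrix of $\|\cdot\|_c^2$ on $d^\perp$. It equals $\lambda_kI$ on $V$ and satisfies $A_c\succeq\lambda_kI$. On $d^\perp$ we also have
$$\|\cdot\|_\Sigma\le\|\cdot\|_c\le\sqrt\kappa\,\|\cdot\|_\Sigma .$$

**Lemma 4 (Stability of the clipped projection).** *Let $z\in d^\perp$ with $z_V\ne0$, and let $u=Q(z)$. Then $A_c(u-z)=\nu u$ for some $\nu<\lambda_k$. For every $z'\in d^\perp$ and every choice of $u'=Q(z')$,*
$$\|u'-u\|_c\le2\left(1+\frac{D(z)}{\|z_V\|_c}\right)\|z'-z\|_c .$$

*Proof.* The equation is the Lagrange condition. On $V$ it reads $(\lambda_k-\nu)u_V=\lambda_kz_V$, so $u_V$ is a nonzero multiple of $z_V$. The multiple is positive, since otherwise negating $u_V$ would give a closer point. Hence
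$$1-\frac{\nu}{\lambda_k}=\frac{\|z_V\|_c}{\|u_V\|_c}\ge\beta:=\frac{\|z_V\|_c}{\|z_V\|_c+D(z)}\in(0,1].$$
Since $\|u'\|=\|u\|$, we have $2u^\top(u'-u)=-\|u'-u\|^2$. Therefore, for either sign of $\nu$,
$$\|u'-z\|_c^2-\|u-z\|_c^2=\|u'-u\|_c^2-\nu\|u'-u\|^2\ge\beta\|u'-u\|_c^2 .$$
Adding $\|u-z'\|_c^2-\|u'-z'\|_c^2\ge0$ gives
$$2(u'-u)^\top A_c(z'-z)\ge\beta\|u'-u\|_c^2 .$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

**Part (a).** If $\|y\|\ge r$, the projection in step 2 has norm $r$ and is an exact minimizer. In particular, $\Phi$ is consistent.

Let $\|y\|<r$. Then $\|z-y\|_c\le\gamma D(y)$. Since $D$ is 1-Lipschitz in $\|\cdot\|_c$, we have $D(z)\le(1+\gamma)D(y)$. Thus
$$\|u-y\|_\Sigma\le\|u-y\|_c\le(1+2\gamma)D(y)\le\sqrt{(1+\varepsilon)E^*(y)}. \tag{6}$$
The excess is therefore at most $\varepsilon E^*(y)$. By (1), $E^*(y)\le\min_{\mathcal M}J_h$. By (4) with $a=y$, $E^*(y)\le r^2\lambda_1$. This proves (a).

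**A deterministic sensitivity bound.** Put $K_0=2(1+\gamma)\sqrt\kappa$. We claim that $\operatorname{sens}_\Phi(h)\le K(y)$, where
$$K(y)=\begin{cases}K_0\left(1+\dfrac{(1+\gamma)D(y)}{\|z_V\|_c}\right)&\text{if }\|y\|<r,\\[2mm] K_0&\text{if }\|y\|\ge r.\end{cases} \tag{7}$$
We may assume that $K(y)$ is finite. By (2), it suffices to show that $\|u'-u\|_\Sigma\le K(y)\|y'-y\|_\Sigma$ for any $y'\in d^\perp$ with output $u'$. On the sphere $\|y'\|=r$, the formulas in steps 2 and 3 both give $u'=y'$. There are four cases.

1. *$\|y\|<r$ and $\|y'\|\le r$.* Here $\|z'-z\|_c\le(1+\gamma)\|y'-y\|_c$, and Lemma 4 gives the bound.
2. *$\|y\|\ge r$ and $\|y'\|\ge r$.* Projection onto a convex set is 1-Lipschitz.
3. *$\|y\|<r<\|y'\|$.* Choose $b$ on the segment $[y,y']$ with $\|b\|=r$. Apply case 1 to $(y,b)$ and case 2 to $(b,y')$, and add the bounds.
4. *$\|y'\|<r\le\|y\|$.* Choose $b$ in the same way. Case 2 gives $\|u-b\|_\Sigma\le\|y-b\|_\Sigma$. Since $E^*(y')\le\|y'-b\|_\Sigma^2$, inequality (6) gives
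$$\|u'-b\|_\Sigma\le(1+\sqrt{1+\varepsilon})\|y'-b\|_\Sigma\le K_0\|y'-b\|_\Sigma .$$
Add the two bounds.

**Part (b).** If $\gamma=0$, then $z=y$ and $\|z_V\|_c=\sqrt{\lambda_k}\|y_V\|$. For $\|y\|<r$ we have $D(y)^2\le\kappa E^*(y)\le\lambda_kr^2$. Substitute these in (7).

**Part (c).** Let
$$\tau=\frac{K_0(1+2\gamma)}{\gamma L}=\frac{2(1+\gamma)\sqrt{1+\varepsilon}}{\gamma L}.$$
We may assume $\tau<1$. Then $K_0\le L$, which settles the case $\|y\|\ge r$.

Otherwise, $\|z_V\|_c=\gamma D(y)\|\zeta+\theta\|$, where $\zeta=\sqrt{\lambda_k}\,y_V/(\gamma D(y))$ does not depend on $\theta$. If $\|\zeta+\theta\|\ge\tau$, then
$$K(y)\le K_0\,\frac{\gamma\tau+1+\gamma}{\gamma\tau}\le L .$$
The remaining dithers lie in a ball of radius $\tau$ in $V$, which has probability at most $\tau^k$. $\square$

### A.4 Proof of Theorem 1 and Corollary 1 (Optimal tail exponent)

**Measurability.** The set $\{\operatorname{sens}_\Phi\le L\}$ is closed for every map $\Phi$. Indeed, if its points $h_j$ converge to $h$, then
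$$\|\Phi(h')-\Phi(h)\|_\Sigma\le L\|h'-h_j\|_\Sigma+L\|h-h_j\|_\Sigma\longrightarrow L\|h'-h\|_\Sigma .$$

**Part (a).** If $\varepsilon<4$, apply Lemma 2 to $G=\{\operatorname{sens}_\Phi\le L\}$. If $\Phi$ is consistent, apply it to $G=\{\operatorname{sens}_\Phi\le L\}\cup\mathcal M$. The rule is $L$-Lipschitz on this union, because any pair of its points either lies in $\mathcal M$ or contains a point of sensitivity at most $L$.

**Part (b).** Here $\kappa\le1+\varepsilon$, so Proposition 1(a) gives consistency and $\varepsilon$-optimality. For $L\ge4\sqrt\kappa$, Proposition 1(b) shows that $\operatorname{sens}_\Phi(h)>L$ implies $\|y(h)_V\|<4\sqrt\kappa\,r/L$.

The map $h\mapsto y(h)_V$ is affine from $\mathbb R^p$ onto $V$. Its zero set contains $\alpha d$, an interior point of the unit ball, and so meets the sphere transversally. Thus $0$ is a regular value of its restriction to the sphere. By compactness, $\{h:\|y(h)_V\|<t\}$ has surface measure $O(t^k)$.

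This gives the bound for $L\ge4\sqrt\kappa$. Enlarging $C$ covers the remaining values of $L$. $\square$

**The corollary.** We use
$$\mathbb E_\mu[\operatorname{sens}_\Phi^{\,q}]=\int_0^\infty qL^{q-1}\mu(\operatorname{sens}_\Phi>L)\,dL .$$
Let $\Phi$ be consistent, and define $\varepsilon<\infty$ by $\sup_h\operatorname{exc}_\Phi(h)=\varepsilon r^2\lambda_1$. By part (a), a finite moment requires $N(\varepsilon)>q$. This is impossible if $q\ge n$. If $q<n$, it means that $\varepsilon\lambda_1\ge\lambda_{\lfloor q\rfloor+1}-\lambda_1$.

Conversely, at $\varepsilon=\lambda_{\lfloor q\rfloor+1}/\lambda_1-1$ we have $N(\varepsilon)>q$, so the rule in part (b) has a finite $q$-th moment. $\square$

### A.5 Proof of Theorem 2 (Distribution-free stability)

**Upper bound.** With the stated parameters, $\kappa\le1+(1-\eta)\varepsilon\le2$ and $\gamma\le1/18$. Hence
$$(1+2\gamma)^2\kappa\le\kappa+8\gamma(1+\gamma)\le\kappa+9\gamma\le1+\varepsilon ,$$
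so CLAD is $\varepsilon$-optimal. The base in Proposition 1(c) is at most $19\sqrt2/(\eta\varepsilon L)<27/(\eta\varepsilon L)$.

The exceptional pairs $(h,\theta)$ in the proof of Proposition 1(c) form a Borel set. For any $\mu$, Fubini's theorem therefore provides a single $\theta$ that achieves the bound.

**Lower bound: the distribution.** Put
$$k=N\!\left(\frac{\varepsilon}{1-\eta}\right),\qquad \ell=\tfrac12\varepsilon r\sqrt{\lambda_1},\qquad b=r\sqrt{\eta\lambda_1}.$$
Let $B=\{y\in V:\|y\|_\Sigma\le3\ell/2\}$. On $B$ we have $\|y\|\le3r/4$. Let $Z=\hat h(B)$, and let $\mu$ be the normalized restriction of $\mathcal H^k$ to $Z$.

By (2), $Z$ is isometric to the graph of $\sqrt s\,\delta_+$ over $(B,\|\cdot\|_\Sigma)$. By (3), the slope of this graph is at most $4\sqrt{s/\lambda_1}$. Writing $\omega_k$ for the volume of the unit $k$-ball, we obtain
$$\mathcal H^k(Z)\le\sqrt{1+16s/\lambda_1}\ \omega_k\,(3\ell/2)^k. \tag{8}$$

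**Lower bound: the map.** Let $\Phi$ be $\varepsilon$-optimal, and let $G=Z\cap\{\operatorname{sens}_\Phi\le L\}$. On $Z$ we have $y_W=0$, so (5) gives
$$\frac{\varepsilon\lambda_1}{1-\eta}\bigl(r^2-\|u_V\|^2\bigr)+4\bigl(-\langle u_V,y\rangle_\Sigma\bigr)_+\le\varepsilon\lambda_1r^2. \tag{9}$$
In particular, $\|u_V\|^2\ge\eta r^2$, and so $\|u_V\|_\Sigma\ge b$.

On vectors of $\Sigma$-norm at least $b$, normalization is $1/b$ times the projection onto the $\Sigma$-ball of radius $b$. Hence $h\mapsto u_V/\|u_V\|_\Sigma$ is $(L/b)$-Lipschitz on $G$. Extend it, with the same constant, to a map $f$ from $Z$ to the unit $\Sigma$-ball of $V$. The map
$$F(h)=f(h)+y(h)/\ell$$
is $(L/b+1/\ell)$-Lipschitz on $Z$.

**Lower bound: covering.** Fix $a\in V$ with $\|a\|_\Sigma<\frac12$. The map $y\mapsto\ell\,(a-f(\hat h(y)))$ sends $B$ into itself. A fixed point gives $h\in Z$ with $F(h)=a$.

If this $h$ belonged to $G$, we would have
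$$-4\langle u_V,y\rangle_\Sigma=4\ell\,\|u_V\|_\Sigma\bigl(1-\langle f(h),a\rangle_\Sigma\bigr)>2\ell\sqrt{\lambda_1}\,\|u_V\|=\varepsilon\lambda_1r\|u_V\|\ge\varepsilon\lambda_1\|u_V\|^2 .$$
This contradicts (9). Thus $F(Z\setminus G)$ contains the open $\Sigma$-ball of radius $\frac12$ in $V$, and
$$\mathcal H^k(Z\setminus G)\ge\omega_k\,2^{-k}\,(L/b+1/\ell)^{-k}.$$
Dividing by (8) gives
$$\mu(\operatorname{sens}_\Phi>L)\ge(1+16s/\lambda_1)^{-1/2}\left(3+\frac{3\varepsilon L}{2\sqrt\eta}\right)^{-k}.$$
Since $\varepsilon L/\sqrt\eta\ge\sqrt2$, the last bracket is at most $4\varepsilon L/\sqrt\eta$. $\square$

## B. Derivation of special cases

When $d$ is an eigenvector of $\Sigma$, we have $w=d$ and $y(h)=\Pi h$. We write $y_i=v_i^\top y$ and $u_i=v_i^\top u$.

### B.1 Proof of Corollary 2 (A fixed number of steps)

For $h\ne\pm d$, the starting point $x_0$ satisfies
$$\|x_0(h')-x_0(h)\|\le 2r\,\|h'-h\|/\|\Pi h\| .$$
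This includes $h'=\pm d$, where $\|h'-h\|\ge\|\Pi h\|$.

One geodesic gradient step is a smooth map $\mathcal M\times\mathbb S^{p-1}\to\mathcal M$, and is Lipschitz by compactness. After $T$ steps, therefore, $\operatorname{sens}(h)\le C_T/\|\Pi h\|$ for some constant $C_T$. Under the uniform distribution, the probability that the sensitivity exceeds $L$ is then $O(L^{-n})$.

The rule is consistent, because for $h\in\mathcal M$ it starts at $h$, where the gradient vanishes. If it is $\varepsilon$-optimal, Theorem 1(a) forces $N(\varepsilon)=n$. Hence its worst-case excess is at least $r^2(\lambda_n-\lambda_1)$.

Now let $\alpha=0$ and let $d$ be an eigenvector. The Slerp point is a Euclidean nearest unit vector to $y$, at distance $1-\|y\|$. Its cost $\|u-y\|_\Sigma^2$ is at most $\lambda_n(1-\|y\|)^2$, while $E^*(y)\ge\lambda_1(1-\|y\|)^2$. Its excess is therefore at most $\lambda_n-\lambda_1$. $\square$

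### B.2 Proof of Proposition 2 (Sensitivity of exact minimization)

Almost surely $y_1\ne0$. Apply Lemma 4 with $k=1$ and $z'=z=y$. It shows that the minimizer is unique and that
$$u_i=\frac{y_i}{1-m\lambda_1/\lambda_i},\qquad m=\frac{\nu}{\lambda_1}<1 .$$
Negating the $v_1$-coordinate of $h$ gives another unit activation, whose minimizer is $u$ with $u_1$ negated. Hence
$$\operatorname{sens}_\Phi(h)\ge|u_1|/|y_1|=1/(1-m).$$

The function $\varphi(t)=(1-mt)^{-2}-1$ is convex on $[0,1]$ and vanishes at $0$. So $\varphi(t)\le t\varphi(1)\le t\operatorname{sens}_\Phi(h)^2$ for $0<t\le1$. Therefore
$$(d^\top h)^2-\alpha^2=\|u\|^2-\|y\|^2=\sum_iy_i^2\,\varphi(\lambda_1/\lambda_i)\le\lambda_1\operatorname{sens}_\Phi(h)^2\sum_i\frac{y_i^2}{\lambda_i}.$$
Since $\mathbb E y_i^2=\lambda_i$, the last sum has mean $n$. By Markov's inequality, it is at most $n/\tau$ with probability at least $1-\tau$. $\square$

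### B.3 Proof of Proposition 3 (Folding)

Here $r=1$ and $\|y\|\le1$. Let $h^+$ be $h$ with $y_1$ replaced by $|y_1|$, and let $y^+=y(h^+)$. The map $h\mapsto h^+$ is 1-Lipschitz. Let $\Psi$ be CLAD with $k=1$, $\gamma=\frac12$ and $\theta=v_1$, and set $\Phi(h)=\Psi(h^+)$.

**Sensitivity.** If $\|y^+\|<1$, then $\|z_V\|_c\ge\gamma D(y^+)$ at $h^+$. Since $K_0=3$, bound (7) gives $\operatorname{sens}_\Psi(h^+)\le3(1+3)=12$. If $\|y^+\|=1$, it gives the bound 3. Thus $\Phi$ is 12-Lipschitz.

**Damage.** By symmetry, $E^*(y^+)=E^*(y)$. Moving from $y^+$ along $v_1$ reaches the unit sphere within distance $1-|y_1|$, so $E^*(y)\le\lambda_1(1-|y_1|)^2$.

By (6), $\|u-y^+\|_\Sigma^2\le4E^*(y)$, which also holds trivially when $\|y\|=1$. Moreover,
$$\|u-y\|_\Sigma^2-\|u-y^+\|_\Sigma^2=2\lambda_1u_1(|y_1|-y_1)\le4\lambda_1|y_1| .$$
Together these give
$$\operatorname{exc}_\Phi(h)\le\lambda_1\bigl(4|y_1|+3(1-|y_1|)^2\bigr)\le4\lambda_1 .\qquad\square$$
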